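# The sampling horizon of causal responses in the Lorenz system

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal links in a dynamical system can be read from its mean response to a small kick, which is estimated by averaging over $N$ trajectories. Under chaos, the variance of this estimate grows at a rate given by the generalized Lyapunov exponent $\lambda_2$. We determine this exponent for the Lorenz attractor at the classical parameters. Starting from the published computer-assisted description of the attractor, we prove that $\lambda_q=(q-1)\kappa$ for every $q\ge2$, where $\kappa=(\sqrt{1201}-11)/2\approx11.83$ is the unstable eigenvalue of the origin. For infinitesimal kicks and independent initial conditions drawn from the invariant measure, the estimated response is uniformly consistent up to time $t$ if and only if $Ne^{-\kappa t}\to\infty$. At the horizon $\ln N/\kappa$, the error converges to a Poisson shot noise whose pulses are velocities along the unstable manifold of the origin. This noise affects all nine responses, including the four that vanish by symmetry.

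## I. Introduction

In physics, one variable is said to cause another when acting on the first changes the second. Response theory makes this quantitative: one kicks $x_j$ and measures the mean displacement of $x_i$ at a later time [1,2]. Since real interventions are often impossible, Chibbaro, Furtlehner, Marchetta, Pantea and Rossetti [3] performed them on models learned from data. For the Lorenz system, they found the response much harder to reproduce than the auto-correlations.

Part of the difficulty is present even with the exact equations. The response is an average of tangent vectors that grow exponentially and largely cancel, which is the numerical side of van Kampen's objection [4]. The error of an average over $N$ trajectories is expected to be of order $e^{\lambda_2t/2}/\sqrt N$ [3,5], where $\lambda_2$ is a generalized Lyapunov exponent [6]. In [3] this exponent is only bounded below by twice the Lyapunov exponent $\lambda\approx0.906$, and the results are discussed on the scale $1/\lambda$.

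There are earlier signs that this scale is misleading. Eyink, Haine and Lea [7] found numerically that ensemble sensitivities of the Lorenz system have power-law tails, so that their sums behave as Lévy flights. Exceptional orbits are known to dominate high moments in some non-hyperbolic maps [8]. On the rigorous side, Leonov's method identifies the largest possible stretching rate with the eigenvalue $\kappa$ of the origin [9,10], and equilibrium states have been studied for Hölder potentials [11]. To our knowledge, neither the value of $\lambda_2$ nor the law of the sampling error has been obtained.

In this work we ask for how long the Lorenz response can be measured, and what the measurement shows when it fails. We find that $\lambda_2=\kappa$, about thirteen times $\lambda$. For infinitesimal kicks and independent stationary samples, we then obtain the limit law of the error.

The lower bound on $\lambda_2$ has a simple explanation. A fraction $e^{-\kappa t}$ of the trajectories stays near the origin until time $t$, and these are stretched by $e^{\kappa t}$. The difficulty is the upper bound, because every turn around the attractor can double the number of routes to the origin. We show that every turn also reduces the weight of a route by more than a factor of two.

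Section II sets up the framework and states the facts we take from the literature. Section III gives the results. Sections IV and V bound the tangent dynamics, and Section VI derives the limits. Three lemmas are proved in the appendices.

## II. Response theory framework

### A. The response and its estimate

We consider
$$\dot x=10(y-x),\qquad \dot y=28x-y-xz,\qquad \dot z=xy-bz,\qquad b=8/3. \tag{1}$$
Write $\mathbf x=(x_1,x_2,x_3)=(x,y,z)$. Let $\mathbf f$ be the vector field, $S^t$ the flow, $\Lambda$ the attractor, and $\langle\cdot\rangle$ the average over its unique physical measure $\rho$ [12]. Let $D_t(\mathbf x)$ be the Jacobian matrix of $S^t$, with entries $D_{ij}(t,\mathbf x)$. The response and its estimate are
$$\mathcal R_{j\to i}(t)=\langle D_{ij}(t)\rangle,\qquad \mathcal R^{(N)}_{j\to i}(t)=\frac1N\sum_{n=1}^N D_{ij}(t,\mathbf x_n), \tag{2}$$
where the $\mathbf x_n$ are independent with law $\rho$. This is the protocol of [3] in the limit of small and widely separated kicks. The generalized exponents are
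$$\lambda_q=\limsup_{t\to\infty}t^{-1}\ln\langle\|D_t\|^q\rangle .$$
The letter $C$ denotes constants that may change from line to line.

### B. The attractor

Tucker [12] proved that $\Lambda$ is a geometric Lorenz attractor. We use the following form of this result. The regularity statements are in [13, Section 2] and [14, Sections 2–4], and rest on [15,16].

There is a compact rectangle $\Sigma\subset\{z=27\}$, on which $\dot z<0$, with $C^1$ coordinates $p=(a,u)\in[-1,1]^2$ and these properties.

**(G1)** Points of $\Sigma_0=\{a=0\}$ converge to the origin. The other points return to $\Sigma$ after a time $\tau(p)$ with $|\tau(p)+\kappa^{-1}\ln|a||\le C$. The return map is $C^1$ off $\Sigma_0$ and has the form $F(a,u)=(T(a),H(a,u))$. For some $\theta<1$, $|\partial_uF^n|\le C\theta^n$.

**(G2)** $T$ is monotone on each side of $0$. Moreover $|T'(a)|\asymp|a|^{b/\kappa-1}$ and $|(T^n)'|\ge C^{-1}\theta^{-n}$.

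**(G3)** There is an $F$-invariant probability $\nu$ on $\Sigma\cap\Lambda$ such that
$$\langle\Psi\rangle=\frac1{\bar\tau}\int\!\!\int_0^{\tau(p)}\Psi(S^sp)\,ds\,d\nu(p),\qquad \bar\tau=\int\tau\,d\nu .$$
Its $a$-marginal has a bounded density $h$. This density is the $L^\infty$ limit of the Cesàro averages of $\mathcal L^n\frac12$, where $\mathcal L$ is the transfer operator of $T$.

References [13,14] place the section near the origin, whereas we keep it in Tucker's plane. Sliding it along the flow does not affect these properties. Tucker's region consists of two strips, each cut once by the singular leaves, which are customarily merged into one rectangle. Our proofs are the same if the strips are kept apart, since each return still at most doubles the number of branches.

### C. The separatrix

The eigenvalues at the origin are $\kappa$, $-b$ and $-11-\kappa$. Since $\sqrt{1201}$ is irrational, a resonance would require a nontrivial solution of $11n+bn'\in\{0,b\}$ in nonnegative integers, and there is none. By Sternberg's theorem [17], the flow is linear in smooth coordinates $(U,V)\in\mathbb R\times\mathbb R^2$ on a box around the origin. There $U$ grows as $e^{\kappa t}$ and $V$ decays at least as $e^{-bt}$.

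The formula $U=e^{-\kappa L}U\circ S^L$, with $L$ large, extends $U$ to a neighbourhood of any compact part of the stable manifold. On $\Sigma_0$ we have $U=0$, $\nabla U\ne0$ and $\nabla U\cdot\mathbf f=\partial_uU=0$, so $\partial_aU\ne0$. We orient $a$ so that $\partial_aU>0$, and fix $a_0$ so that $|U|\asymp|a|$ for $|a|\le a_0$.

The unstable manifold of the origin, or separatrix, is the bounded curve $\gamma:\mathbb R\to\Lambda$ that has coordinates $(\beta,0)$ for small $\beta$ and satisfies
$$S^t\gamma(\beta)=\gamma(e^{\kappa t}\beta),\qquad\text{hence}\qquad \kappa\beta\,\gamma'(\beta)=\mathbf f(\gamma(\beta)). \tag{3}$$
The symmetry $\mathsf S=\mathrm{diag}(-1,-1,1)$ of (1) gives $\gamma(-\beta)=\mathsf S\gamma(\beta)$. By (3), for $q\ge2$,
$$A_i(q)=\int_0^\infty|\gamma_i'(\beta)|^q\,d\beta$$
is finite. It is positive because no coordinate is constant along $\gamma$.

## III. Sampling horizon and law of the error

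In Section VI we construct two measures $\pi^\pm$ on $\mathbb R^3\setminus\{0\}$. They describe the gradient $\ell=\nabla U$ on the two sides of the stable manifold. Put
$$B_j(q)=\int|\ell_j|^q\,d(\pi^++\pi^-),\qquad A_i=A_i(2),\qquad B_j=B_j(2).$$

**Theorem 1.** *For system (1), every $q\ge2$ and all $i,j$,*
$$\lim_{t\to\infty}e^{-(q-1)\kappa t}\,\langle|D_{ij}(t)|^q\rangle=A_i(q)B_j(q)\in(0,\infty). \tag{4}$$
*In particular $\lambda_q=(q-1)\kappa$. The estimator (2) satisfies, as $t\to\infty$,*
$$\operatorname{Var}\mathcal R^{(N)}_{j\to i}(t)\sim A_iB_j\,e^{\kappa t}/N. \tag{5}$$

Let $\Pi$ be a Poisson process of points $(\beta,\ell)\in\mathbb R\times\mathbb R^3$ with intensity $M=d\beta\,\pi^{\operatorname{sgn}\beta}(d\ell)$. Define the compensated integral
$$Z_{ij}(\xi)=\int e^{\kappa\xi}\,\gamma_i'(e^{\kappa\xi}\beta)\,\ell_j\;(\Pi-M)(d\beta,d\ell). \tag{6}$$
It has variance $A_iB_je^{\kappa\xi}$. By (3), each point contributes the pulse $(\ell_j/\kappa\beta)\,f_i(S^\xi\gamma(\beta))$, which is a multiple of the velocity along the separatrix.

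**Theorem 2.** *For system (1) and the estimator (2), let $Y_{ij}(t)=\mathcal R^{(N)}_{j\to i}(t)-\mathcal R_{j\to i}(t)$ and $t_N=\kappa^{-1}\ln N$. Let $N\to\infty$.*

*(a) For any $i,j$ and any sequence $t^*_N\ge0$, the error $\sup_{t\le t_N^*}|Y_{ij}(t)|$ tends to zero in probability if and only if $Ne^{-\kappa t_N^*}\to\infty$.*

*(b) If $t\to\infty$ and $Ne^{-\kappa t}\to\infty$, then $(Ne^{-\kappa t})^{1/2}\,Y_{ij}(t)$ converges in law to $\mathcal N(0,A_iB_j)$.*

*(c) The matrix process $\xi\mapsto Y(t_N+\xi)$ converges in law to $Z$, for the topology of uniform convergence on compact sets.*

These statements have three consequences.

(i) Multiplying $N$ by ten extends the horizon by $0.19$ time units, whereas the value $2\lambda$ would suggest $1.27$. One more Lyapunov time costs a factor $e^{\kappa/\lambda}\approx5\times10^5$ in samples instead of $e^2$. For the value $N=5000$ used in [3], $t_N\approx0.72$. This locates the horizon only up to an additive constant, since we have not evaluated $A_iB_j$.

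(ii) Uniqueness of $\rho$ gives $\langle D_t\rangle=\mathsf S\langle D_t\rangle\mathsf S$. Hence $\mathcal R_{x\to z}$, $\mathcal R_{y\to z}$, $\mathcal R_{z\to x}$ and $\mathcal R_{z\to y}$ vanish identically. Their estimates nevertheless converge at the horizon to the nonzero curves (6). More generally, the variance (5) is a product of one factor for the effect and one for the cause, whether or not the true response vanishes.

(iii) The convex function $q\mapsto\lambda_q$ is not analytic. Indeed Jensen's inequality gives $\lambda_1\ge\lambda>0$, whereas $(q-1)\kappa$ vanishes at $q=1$. So a phase transition occurs at some $q\in(1,2]$.

## IV. Stretching along a trajectory

Along an orbit, put
$$G(t)=\int_0^t\big(b+c\,x(s)^2\big)\,ds,\qquad c=3/40 .$$
The next two lemmas use only the equations (1). They are proved in Appendices A and B.

**Lemma 1.** *On $\Lambda$ and for $t\ge0$, we have $\|D_t\|\le Ce^{\kappa t}$ and $\|\wedge^2D_t\|\le Ce^{\kappa t-G(t)}$.*

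**Lemma 2.** *Between two distinct times at which an orbit of $\Lambda$ crosses $z=27$ with $\dot z<0$, the function $G$ increases by at least $0.79$.*

What matters is that $0.79>\ln2$.

Take $p=(a,u)\in\Sigma\cap\Lambda$ whose orbit avoids $\Sigma_0$, as is the case for $\nu$-almost every $p$. Let $\tau_m$ be the time of its $m$-th return, with $\tau_0=0$. Put $a_m=T^m(a)$ for $m\geq1$, and read $a_m=a$ when $m=0$. Let $J_m=|(T^m)'(a)|$ and
$$X_m(p,t)=J_m\min\big(|a_m|^{-1},e^{\kappa(t-\tau_m)}\big)\,\mathbf 1_{\{\tau_m\le t\}}.$$

**Lemma 3.** *For $0\le s<\tau(p)$ and $t\ge0$,*
$$\|D_t(S^sp)\|\le Ce^{-(\kappa-b)s}\sum_{m\ge0}X_m(p,t+s). \tag{7}$$
*Moreover,*
$$J_m\le C\exp\big(\kappa\tau_m-0.71\,m-\tau_m/4\big). \tag{8}$$

*Proof.* Suppose $\mathbf x\in\Lambda$ and $S^t\mathbf x=p'\in\Sigma$. Write $D_t(\mathbf x)v=v'+\omega\,\mathbf f(p')$ with $v'$ tangent to $\Sigma$. Then $v'\wedge\mathbf f(p')=\wedge^2D_t\,(v\wedge\mathbf f(\mathbf x))$. Transversality and Lemma 1 give
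$$|\omega|\le Ce^{\kappa t}|v|,\qquad |v'|\le Ce^{\kappa t-G(t)}|v|. \tag{9}$$

If $\mathbf x=p$, $t=\tau_m$ and $v$ is tangent to $\Sigma$, then $v'=DF^m(p)v$. Hence $J_m\le Ce^{\kappa\tau_m-G(\tau_m)}$. We have $G(\tau_m)\ge0.79m$ by Lemma 2, and also $G(\tau_m)\ge b\tau_m$. Combining these with weights $0.9$ and $0.1$ proves (8).

For $m=1$, the same bound together with (G1) and (G2) gives $\|DF\|\le Ce^{(\kappa-b)\tau}\le C|T'(a)|$. The matrix $DF^m$ is triangular. Its diagonal entries have sizes $J_m$ and at most $C\theta^m$. By the chain rule, its remaining entry is at most $C\sum_{k=1}^m\theta^{m-k}J_k$. Since $J_k\le CJ_m$ by (G2),
$$\|DF^m\|\le CJ_m. \tag{10}$$

Now let $n$ be the last index with $\tau_n\le t+s$. If $n=0$, then $e^{\kappa(t+s)}\le C/|a|$. So $\|D_t\|\le Ce^{\kappa t}\le Ce^{-\kappa s}X_0(p,t+s)$, as required.

If $n\ge1$, follow a unit vector $v$ from $S^sp$ to the first return. By (9), it splits there into $\omega_0\mathbf f$ and a vector $v_1$ tangent to $\Sigma$, with
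$$|\omega_0|\le Ce^{\kappa(\tau_1-s)}\le Ce^{-\kappa s}X_0(p,t+s),\qquad |v_1|\le Ce^{-(\kappa-b)s}J_1 .$$
Put $v_m=DF^{m-1}(Fp)\,v_1$. By (10), $|v_m|\le Ce^{-(\kappa-b)s}J_m$. Each further return creates a component $\omega_m\mathbf f$ with $|\omega_m|\le Ce^{\kappa(\tau_{m+1}-\tau_m)}|v_m|$. The tangent flow carries $\mathbf f$ to $\mathbf f$, so
$$D_t(S^sp)v=\Big(\sum_{m<n}\omega_m\Big)\mathbf f(S^{t+s}p)+D_{t+s-\tau_n}(F^np)\,v_n .$$
By (G1), the factors $e^{\kappa(\tau_{m+1}-\tau_m)}$ for $m<n$, and $e^{\kappa(t+s-\tau_n)}$ for $m=n$, are at most $C\min(|a_m|^{-1},e^{\kappa(t+s-\tau_m)})$. Since $\mathbf f$ is bounded on $\Lambda$, Lemma 1 now gives (7). ∎

## V. Second moment of the tangent dynamics

We show that the second moment is carried by trajectories that come very close to $\Sigma_0$ within a bounded time. Define
$$E_{K,t}=\big\{S^sp:\ p\in\Sigma\cap\Lambda,\ |a|\le a_0,\ |U(p)|\le Ke^{-\kappa t},\ |s|\le K\big\}.$$

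**Lemma 4.** *For all $t\ge0$, $\langle\|D_t\|^2\rangle\le Ce^{\kappa t}$. For every fixed $\xi$,*
$$\lim_{K\to\infty}\ \limsup_{t\to\infty}\ e^{-\kappa t}\big\langle\|D_{t+\xi}\|^2\,\mathbf 1_{E_{K,t}^c}\big\rangle=0. \tag{11}$$

*Proof.* For integers $m,n\ge0$, let $X_{m,n}=X_m\mathbf 1_{\{n\le\tau_m<n+1\}}$ and $Q=e^{\kappa(t-n)}$. In $X_{m,n}^2$, bound one of the two factors $J_m$ by (8). Use the other as the Jacobian of the change of variable $a\mapsto a_m$. The density $h$ is bounded and $T^m$ has at most $2^m$ branches, so
$$\int X_{m,n}(p,t)^2\,d\nu\le Ce^{\kappa n-0.71m-n/4}\,2^m\int_{\mathbb R}\min(a^{-2},Q^2)\,da\le Ce^{\kappa t}\,\vartheta^me^{-n/4}. \tag{12}$$
Here the last integral equals $4Q$, and $\vartheta=2e^{-0.71}<1$. By (G3), (7) and Minkowski's inequality,
$$e^{-\kappa t}\langle\|D_t\|^2\rangle\le C\int_0^\infty e^{-(\kappa-2b)s}\Big(\sum_{m,n}e^{-\kappa(t+s)/2}\,\|X_{m,n}(\cdot,t+s)\|_{L^2(\nu)}\Big)^2ds. \tag{13}$$
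By (12), each term of the sum is at most $C\vartheta^{m/2}e^{-n/8}$. Since $\kappa>2b$, the first claim follows.

For (11), write (13) at time $t+\xi$, with the indicator of $S^sp\notin E_{K,t}$ inside each norm. Fix $(s,m,n)$ and take $K\ge\max(s,n+1)$. On the support of $X_{m,n}$ we have $S^sp=S^{s-\tau_m}(F^mp)$ with $|s-\tau_m|\le K$. For large $t$, the indicator therefore forces $|a_m|\ge Ke^{-\kappa t}/C$.

The integral over $a$ in (12) is then at most $Ce^{\kappa t}/K$. So the corresponding term of the sum is at most $C_{m,n,\xi}K^{-1/2}$. Dominated convergence in $(s,m,n)$ proves (11). ∎

## VI. Asymptotic regime of the estimated response

We first need the structure of the invariant measure near $\Sigma_0$. A closely related limit, for the distribution of the unstable coordinate, is proved in [18, Appendix B]. We need it jointly with the position on the leaf, and give a proof in Appendix C.

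**Lemma 5.** *There are finite nonzero measures $\eta^\pm$ on $\Sigma_0\cap\Lambda$ with the following property. For each $K$, the image of $\epsilon^{-1}\nu$, restricted to $\{|a|\le a_0,\ |U|\le K\epsilon\}$, under $p\mapsto(p,U(p)/\epsilon)$ converges weakly as $\epsilon\to0$ to $\eta^{\operatorname{sgn}\alpha}(dp)\,d\alpha$ on $|\alpha|\le K$.*

For $p\in\Sigma_0\cap\Lambda$ and $s\in\mathbb R$, put $\ell(p,s)=\nabla U(S^sp)$. We define $\pi^\pm$ as the image of $\bar\tau^{-1}e^{-\kappa s}\,\eta^\pm(dp)\,ds$ under $\ell$.

Fix $K$ and give each $\mathbf x\in E_{K,t}$ the mark
$$(\beta,\ell)=\big(e^{\kappa t}U(\mathbf x),\nabla U(\mathbf x)\big).$$

**Lemma 6.** *As $t\to\infty$, the image of $e^{\kappa t}\rho|_{E_{K,t}}$ under the mark converges weakly to a finite measure $M_K$. These measures increase to $M$ as $K\to\infty$. The marks are bounded for fixed $K$, and, uniformly on $E_{K,t}$ and for bounded $\xi$,*
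$$e^{-\kappa t}D_{ij}(t+\xi,\mathbf x)=e^{\kappa\xi}\gamma_i'(e^{\kappa\xi}\beta)\,\ell_j+o(1). \tag{14}$$

*Proof.* For large $t$, the points $p$ in the definition of $E_{K,t}$ have $\tau(p)>2K$. Hence $(p,s)\mapsto S^sp$ is injective. By invariance and (G3), $\rho|_{E_{K,t}}$ is the image of $\bar\tau^{-1}d\nu\,ds$.

Apply Lemma 5 with $\epsilon=e^{-\kappa t}$. The limit $M_K$ is the image of $\bar\tau^{-1}\eta^{\operatorname{sgn}\alpha}(dp)\,d\alpha\,ds$, restricted to $|\alpha|,|s|\le K$, under
$$(\alpha,p,s)\mapsto(e^{\kappa s}\alpha,\ell(p,s)).$$
Since $d\alpha=e^{-\kappa s}d\beta$, these measures increase to $M$.

There is a constant $L$, depending on $K$, such that every trajectory from $E_{K,t}$ stays in the linearizing box between times $L$ and $t-L$. At time $t-L$, its coordinates are $(e^{\kappa(t-L)}U(\mathbf x),O(e^{-bt}))$. Their derivatives with respect to $\mathbf x$ are $(e^{\kappa(t-L)}\nabla U(\mathbf x),O(e^{-bt}))$. Now apply the smooth map $S^{L+\xi}$, which sends the point with coordinates $(\beta',0)$ to $\gamma(e^{\kappa(L+\xi)}\beta')$. The chain rule gives (14). ∎

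**Proof of Theorem 1.** By Lemma 6,
$$e^{-(q-1)\kappa t}\big\langle|D_{ij}(t)|^q\,\mathbf 1_{E_{K,t}}\big\rangle\longrightarrow\int|\gamma_i'(\beta)\ell_j|^q\,dM_K .$$
By Lemma 1, $|D_{ij}|^q\le Ce^{(q-2)\kappa t}\|D_t\|^2$. So Lemma 4 bounds the full normalized moment, and makes the contribution of $E_{K,t}^c$ negligible as $K\to\infty$. Monotone convergence gives the finite limit $\int|\gamma_i'\ell_j|^q\,dM$. It equals $A_i(q)B_j(q)$ because $|\gamma_i'|$ is even.

To prove $B_j(q)>0$, it suffices to show that $s\mapsto\ell_j(p,s)$ is not identically zero for any $p\in\Sigma_0\cap\Lambda$. As $s\to\infty$, $\ell(p,s)$ tends to $\nabla U(0)$, which is a nonzero multiple of $(\kappa+1,10,0)$. This settles $j=1,2$.

For $j=3$, differentiating $\nabla U\cdot\mathbf f=\kappa U$ with respect to $z$ gives
$$\dot\ell_3=(\kappa+b)\ell_3+x\,\ell_2 .$$
If $\ell_3\equiv0$, then $x=0$ for large $s$, and hence $y=0$ too. Then $p=(0,0,27)$. The backward orbit of this point is unbounded, which contradicts $p\in\Lambda$.

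Finally, $\langle\|D_t\|\mathbf 1_{E_{K,t}}\rangle$ stays bounded for fixed $K$. Cauchy–Schwarz and (11) then give $\mathcal R_{j\to i}(t)=o(e^{\kappa t/2})$, and (5) follows from (4). ∎

**Proof of Theorem 2.** Since $\partial_tD_t=D\mathbf f\,D_t$ and $D\mathbf f$ is bounded on $\Lambda$, Lemma 4 gives
$$\mathbb E\big(|Y(t)|^2+|\dot Y(t)|^2\big)\le Ce^{\kappa t}/N. \tag{15}$$

For (c), split every sample according to whether $\mathbf x_n\in E_{K,t_N}$, and center the two parts separately. Because $N=e^{\kappa t_N}$, Lemma 6 shows that the marks of the samples in $E_{K,t_N}$ converge in law to a Poisson process of finite intensity $M_K$. By (14), the first part converges to the integral (6) formed with $M_K$ in place of $M$.

By (11), the variance of the second part tends to zero when $N\to\infty$ and then $K\to\infty$. The compensated integral with intensity $M-M_K$ also has vanishing variance, since $A_iB_j<\infty$. This proves convergence of the finite-dimensional laws. By (15), $Y(t_N+\cdot)$ is bounded in mean square in $H^1$ of every compact interval, which gives tightness.

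For (b), the summands in (2) are bounded by $Ce^{\kappa t}=o\big((Ne^{\kappa t})^{1/2}\big)$. Lindeberg's theorem and (5) apply.

For (a), note that $Y(0)=0$. Therefore
$$\mathbb E\sup_{t\le t^*}|Y(t)|^2\le2\,\mathbb E\int_0^{t^*}|Y||\dot Y|\,dt\le Ce^{\kappa t^*}/N,$$
which proves sufficiency. If $Ne^{-\kappa t_N^*}$ does not tend to infinity, then $t_N^*\ge t_N+\xi$ along a subsequence, for some fixed $\xi$. By (c), $Y_{ij}(t_N+\xi)$ converges in law to a variable of variance $A_iB_je^{\kappa\xi}>0$. So the supremum does not tend to zero in probability. ∎

## VII. Conclusions

For the classical Lorenz attractor, the time over which tangent averages measure the response is set by a single equilibrium rather than by the Lyapunov exponent. At that time, two independent ensembles of the exact equations already disagree by an amount that does not vanish as $N\to\infty$. This matters when responses are used to judge a learned model, because such a disagreement can arise without any model error.

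Our results concern infinitesimal kicks and independent stationary samples. A finite kick saturates the stretching near the origin, and we have not treated that crossover. We have also not located the transition of $\lambda_q$ within $(1,2]$. Since $\kappa$ and $\gamma$ are easy to compute, the explicit form (6) suggests treating the few dangerous trajectories separately. Whether this extends the horizon to the Lyapunov scale remains open.

## References

1. E. Aurell and G. Del Ferraro, J. Phys. Conf. Ser. 699, 012002 (2016).
2. M. Baldovin, F. Cecconi and A. Vulpiani, Phys. Rev. Research 2, 043436 (2020).
3. S. Chibbaro, C. Furtlehner, T. Marchetta, A.-T. Pantea and D. Rossetti, *Building causation links in stochastic nonlinear systems from data*, arXiv:2509.07701.
4. N. G. van Kampen, Phys. Norv. 5, 279 (1971).
5. U. Marini Bettolo Marconi, A. Puglisi, L. Rondoni and A. Vulpiani, Phys. Rep. 461, 111 (2008).
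6. R. Benzi, G. Paladin, G. Parisi and A. Vulpiani, J. Phys. A 18, 2157 (1985).
7. G. L. Eyink, T. W. N. Haine and D. J. Lea, *Ruelle's linear response formula, ensemble adjoint schemes and Lévy flights*, Nonlinearity 17, 1867 (2004).
8. P. Grassberger, R. Badii and A. Politi, J. Stat. Phys. 51, 135 (1988).
9. G. A. Leonov, N. V. Kuznetsov, N. A. Korzhemanova and D. V. Kusakin, Commun. Nonlinear Sci. Numer. Simul. 41, 84 (2016).
10. A. Yu. Pogromsky and A. S. Matveev, Nonlinearity 24, 1937 (2011).
11. M. J. Pacifico, F. Yang and J. Yang, arXiv:2209.10784.
12. W. Tucker, *A rigorous ODE solver and Smale's 14th problem*, Found. Comput. Math. 2, 53 (2002).
13. V. Araújo, I. Melbourne and P. Varandas, *Rapid mixing for the Lorenz attractor and statistical limit laws for their time-1 maps*, arXiv:1311.5017.
14. W. Bahsoun, I. Melbourne and M. Ruziboev, *Variance continuity for Lorenz flows*, arXiv:1812.08998.
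15. V. Araújo and I. Melbourne, *Existence and smoothness of the stable foliation for sectional hyperbolic attractors*, arXiv:1604.06924.
16. G. Keller, Z. Wahrsch. Verw. Gebiete 69, 461 (1985).
17. S. Sternberg, Amer. J. Math. 80, 623 (1958).
18. *A formula for determining where chaotic trajectories rarely visit: theory and examples*, arXiv:2612.47162.

## Appendix A: Stretching of lengths and areas

We prove Lemma 1. The change of variables and the use of total derivatives follow Leonov's method [9]. What we need in addition is the explicit gain $cx^2$.

We start with two classical bounds. The function $\mathcal V=y^2+(z-28)^2$ satisfies
$$\tfrac12\dot{\mathcal V}=-y^2-bz(z-28)\le-\mathcal V+\frac{(28b)^2}{4(b-1)}\le-\mathcal V+29^2 .$$
Also,
$$\frac{d}{dt}\Big(z-\frac{x^2}{20}\Big)=-b\Big(z-\frac{x^2}{20}\Big)+\frac{13}{15}x^2 .$$
Orbits of $\Lambda$ are bounded in the past, so
$$z\le57,\qquad x^2\le20z\qquad\text{on }\Lambda. \tag{A1}$$

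Let $k^2=263/90$. In the tangent coordinates $(k\,\delta x,\ \delta y-\delta x/6,\ \delta z)$, the linearization of (1) has matrix
$$\begin{pmatrix}-25/3&10k&0\\ 10k-z/k&-b&-x\\ (y+x/6)/k&x&-b\end{pmatrix}.$$
Its symmetric part has eigenvalues $\mu_+\ge-b\ge\mu_-$, where
$$\mu_\pm=-\tfrac{11}2\pm\tfrac12\sqrt{1201+l},\qquad l=-40z+\tfrac{90}{263}\big[z^2+(y+x/6)^2\big].$$
Lengths therefore grow at rate at most $\mu_+$, and areas at rate at most $\mu_+-b$. By concavity, $\mu_+\le\kappa+l/(4\sqrt{1201})$.

Write $\doteq$ for equality up to the time derivative of a polynomial. Differentiating $x^2$, $z$, $y^2+z^2$ and $xy$ gives, in turn,
$$xy\doteq x^2,\qquad z\doteq\tfrac38x^2,\qquad z^2\doteq\tfrac38(28x^2-y^2),\qquad y^2\doteq\tfrac1{10}(z-17)x^2 .$$
Hence
$$l\doteq\Big[-15+\tfrac{90}{263}\Big(\tfrac{21}2+\tfrac{13}{36}+\tfrac{z-17}{16}\Big)\Big]x^2 .$$
By (A1), the bracket is at most $-5485/526<-10.42$. Since $10.42/(4\sqrt{1201})>3/40$, and polynomials are bounded on $\Lambda$,
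$$\int_0^t\mu_+\,ds\le\kappa t-c\int_0^tx^2\,ds+C .$$
This proves both bounds of Lemma 1. ∎

## Appendix B: The cost of one turn

We prove Lemma 2. Put $w=z-27$, $P=x(y-x)$ and $g=xy-72$. From (1),
$$\dot w+bw=g,\qquad \dot P=10(y-x)^2-11P-x^2w, \tag{B1}$$
$$\dot g=9P+10(y-x)^2-x^2w=(y-x)(10y-x)-x^2w. \tag{B2}$$
We use $bc=1/5$ and the elementary inequalities, valid for $d>0$,
$$\frac b{e^{bd}-1}\ge\frac1d-\frac b2,\qquad \frac b{1-e^{-bd}}\ge\frac1d+\frac b2 . \tag{B3}$$

Let $t_0$ be the first of the two crossings. The zeros of $w$ are isolated, by analyticity. So there are times $t_0<t_1<t_2$, no later than the second crossing, such that $w(t_1)=w(t_2)=0$, $w\le0$ on $[t_0,t_1]$ and $w>0$ on $(t_1,t_2)$.

*Case 1: $P(t_1)\ge0$.* We work on $[t_1,t_2]$. Let $d$ be its length, $I=\int x^2\,dt$, and $W=\max w=w(t_*)$. By (B1),
$$P(t)\ge-W\int_{t_1}^te^{-11(t-s)}x(s)^2\,ds .$$
So the negative part of $P$ has integral at most $WI/11$. By (B2), $g$ can decrease by at most $\frac{20}{11}WI$ between any two times of the interval.

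Let $d_1=t_*-t_1$ and $d_2=t_2-t_*$. Integrating $(e^{bt}w)^{\cdot}=e^{bt}g$ on each side of $t_*$ gives times $s\le t_*\le s'$ with
$$g(s)\ge\frac{Wb}{1-e^{-bd_1}},\qquad g(s')\le-\frac{Wb}{e^{bd_2}-1}.$$
By (B3), $g(s)-g(s')\ge W(1/d_1+1/d_2)\ge4W/d$. Thus $I\ge11/(5d)$, and
$$bd+cI\ge2\sqrt{11/25}>1.3 .$$

*Case 2: $P(t_1)<0$.* We work on $[t_0,t_1]$. Let $d$ be its length, $I=\int x^2\,dt$, and $W=\max|w|=-w(t_*)>0$. By (B1), $e^{11t}P$ is nondecreasing, so $P<0$ throughout.

Wherever $g\ge0$, we have $xy\ge72$, while $x^2\le540$ by (A1). Hence $x(10y-x)>0$. Together with $P<0$, this gives $(y-x)(10y-x)<0$. By (B2), $\dot g\le Wx^2$ wherever $g\ge0$. Since $g(t_0)<0$, it follows that $g\le WI$ on the whole interval. Therefore
$$W=\int_{t_*}^{t_1}e^{b(s-t_*)}g(s)\,ds\le WI\,\frac{e^{bd}-1}b .$$
By (B3), $I\ge1/d-b/2$, and
$$bd+cI\ge2\sqrt{1/5}-1/10>0.79 .$$

In each case, $bd+cI$ is the increase of $G$ over a subinterval between the two crossings. ∎

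## Appendix C: The invariant measure near the singular leaf

We prove Lemma 5. Call a function of $a$ *regulated* if it agrees almost everywhere with a bounded function that has one-sided limits at every point. This class is closed under products and $L^\infty$ limits.

Let $\psi$ be continuous on $\Sigma$, and put $\psi_n(a)=\psi(F^n(a,0))$. On each of the finitely many branches of $T^n$, the function $\psi_n/J_n$ is continuous. It also has limits at the endpoints of the branch. Indeed, if the orbit of an endpoint reaches $0$ in fewer than $n$ steps, the limit is $0$ by (G2), and otherwise the function is continuous there.

Consequently $\mathcal L^n(\varphi\psi_n)$ is regulated whenever $\varphi$ is. Taking $\varphi=\psi=1$ and using (G3) shows that $h$ is regulated.

Let $h_\psi$ be the density of the $a$-marginal of $\psi\nu$. By (G1), $\delta_n=\sup|\psi\circ F^n-\psi_n|$ tends to zero. Invariance of $\nu$ gives
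$$|h_\psi-\mathcal L^n(h\psi_n)|\le\delta_nh\qquad\text{almost everywhere},$$
so $h_\psi$ is regulated as well.

The positive linear functionals $\psi\mapsto h_\psi(0\pm)$ define measures $\tilde\eta^\pm$ on $\Sigma_0\cap\Lambda$, of masses $h(0\pm)$. For continuous $\chi$ with compact support,
$$\frac1\epsilon\int\psi(p)\,\chi(a/\epsilon)\,d\nu=\int\chi(\alpha)\,h_\psi(\epsilon\alpha)\,d\alpha\longrightarrow\int\chi(\alpha)\,\tilde\eta^{\operatorname{sgn}\alpha}(\psi)\,d\alpha .$$
Uniformly in $u$, we have $U(a,u)=a\,\partial_aU(0,u)(1+o(1))$. The limit measure does not charge $|\alpha|=K$. So the stated convergence holds with $\eta^\pm=\tilde\eta^\pm/\partial_aU$.

It remains to show that $h(0\pm)>0$. As $h$ is regulated and nonzero, it is bounded below by some $h_0>0$ on an open interval $I_0$. By expansion, there is a first $n\ge0$ with $0\in T^n(I_0)$. The map $T^n$ is a $C^1$ diffeomorphism of $I_0$ onto an open interval, and $J_n$ is bounded near the preimage of $0$. Hence $h=\mathcal L^nh\ge h_0/C$ near $0$. ∎
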